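# False Zeros Count Twice: The Black-Box Price of Separating Classification from Regression in Zero-inflated Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-inflated outcome can be predicted by letting a classifier choose between $\{0\}$ and an interval. The two models are fitted by separate routines, although the length and coverage of the prediction depend on them jointly. We determine what this separation costs for outcomes in $[0,1]$, when each routine approximately minimizes a user-supplied empirical loss over its own class.

We construct a randomized procedure that returns $\{0\}$ or an interval, calls the routines polynomially often, and has coverage at least $1-\alpha$ under exchangeability. For i.i.d. data and classes of finite VC dimension, its expected length is at most that of every classifier–interval pair satisfying
$$2\,\mathbb P(\text{false zero})+\mathbb P(\text{interval is used and misses})\le\alpha,$$
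up to the optimization error and a root-$n$ remainder. Neither weight can be lowered in this black-box model. In particular, for $\alpha\le1/4$ and connected predictions, lowering the weight 2 requires, for some classes, a number of calls exponential in the dimension. Procedures that return a single fitted pair admit no finite weights at small $\alpha$ without exponentially many calls. An analogous guarantee holds for mixtures whose membership is observed in training, and it fails when membership is latent.

## 1 Introduction

Conformal inference turns a fitted model into prediction sets with finite-sample marginal coverage (Vovk et al., 2005). Coverage holds for any model, but the length of the sets depends on how the model was fitted.

This dependence is delicate for outcomes that are zero with positive probability, such as rainfall, medical spending, or the excess of a pollutant over a tolerance. Li et al. (2026) proposed classification-powered conformal inference (CPCI) for such data. A classifier decides whether to report $\{0\}$, and otherwise an interval is placed around a regression estimate. Their optimality theorem concerns the classification threshold and the interval radius, with both fitted models held fixed.

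The larger question is whether the models themselves can be made optimal. Consider their example of carbon monoxide warnings. Hours that the classifier declares safe are irrelevant to the regression model, which should spend no capacity on them. Conversely, whether an hour deserves an interval depends on how short and accurate that interval would be. Each model therefore determines what the other should learn. A joint search over both classes would resolve this, but an analyst usually has one fitting routine per class and no routine for pairs.

In this work, we determine what separate routines can achieve for outcomes in $[0,1]$. A rule can fail by reporting $\{0\}$ when the outcome is positive, which we call a *false zero*, or by reporting an interval that misses. We show that separate fitting competes with joint fitting once false zeros are counted twice. Interval misses carry no surcharge, and length is not multiplied by any factor. Separation is thus nearly free when the best rule makes few false zeros.

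Our contributions are as follows. First, we propose a procedure in which the two routines communicate through one price per training observation. It is valid under exchangeability. For i.i.d. data and VC classes, it attains the guarantee above up to the optimization error and a root-$n$ remainder. The main step is a rounding lemma for intervals.

Second, we prove unconditional lower bounds in the black-box model, on classes constructed for the purpose. They show that the weight 2 is optimal for connected predictions when $\alpha\le1/4$. For $\alpha<1/5$, they also show that committing to a single classifier and regressor, as CPCI and alternating minimization do, can give constant length even when a perfect pair exists.

Third, we study the extension to mixtures of several models suggested by Li et al. (2026). It is possible when membership is observed in training, and in general impossible in the black-box model when membership is latent.

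Section 2 gives the setting and related work. Section 3 describes the procedure, and Section 4 states its guarantees and their optimality. Section 5 treats single-pair methods, Section 6 treats mixtures, and Section 7 discusses limitations. All proofs are in the Supplementary Materials that follow. The paper is theoretical and contains no numerical study.

## 2 Preliminaries

### 2.1 Recap: Zero-or-Interval Rules

Let $Z=(X,Y)$ with $Y\in[0,1]$, and let $\alpha\in(0,1)$ be the target *miscoverage*. Let $\mathcal G$ be a class of classifiers $g:\mathcal X\to\{0,1\}$. Let $\mathcal I$ be a class of maps $x\mapsto I(x)$ whose values are closed subintervals of $[0,1]$, singletons included. A pair defines the rule
$$
C_{g,I}(x)=\begin{cases}\{0\},&g(x)=0,\\ I(x),&g(x)=1.\end{cases}
$$
For CPCI, $g$ thresholds an estimated probability, and $I(x)$ is $[f(x)-q,f(x)+q]$ with its endpoints clipped to $[0,1]$. Intervals may contain zero. We write $|\cdot|$ for length and assume that all suprema and selections below are measurable.

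The two error probabilities and the average length are
$$
\mathrm{FZ}(g)=\mathbb P\{g(X)=0,\,Y\ne0\},\qquad
\mathrm{IM}(g,I)=\mathbb P\{g(X)=1,\,Y\notin I(X)\},
$$
$$
\mathrm{len}(g,I)=\mathbb E\big[g(X)|I(X)|\big].
$$
The miscoverage of the rule is $\mathrm{FZ}+\mathrm{IM}$. For positive weights $w_0,w_1$, define
$$
L_{w_0,w_1}(\alpha)=\inf\big\{\mathrm{len}(g,I):\ g\in\mathcal G,\ I\in\mathcal I,\ w_0\,\mathrm{FZ}(g)+w_1\,\mathrm{IM}(g,I)\le\alpha\big\}.
$$
Thus $L_{1,1}(\alpha)$ is the jointly optimal length. We seek the smallest weights for which $L_{w_0,w_1}(\alpha)$ can be matched by fitting the two classes separately.

### 2.2 Related Work and Challenges

**Length Optimization.** Yang and Kuchibhotla (2025) select among fitted conformal predictors. Bai et al. (2022), Kiyani et al. (2024), Le Bars and Humbert (2025) and Gao et al. (2025) optimize length over richer families. To compete with all pairs $(g,I)$ by this approach, one must solve an optimization problem over pairs. We assume no routine for that problem.

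**Staged and Joint Learning.** In a two-part model with separate parameters, the likelihood factorizes (Cragg, 1971), so separate maximization loses nothing. Length and coverage do not factorize. The same difficulty arises for a predictor paired with a rejector. There, Cortes et al. (2016) design joint surrogate losses, and Charusaie et al. (2022) show that staged training can be worse than joint training. Kalai et al. (2012) obtain one-sided learners, and from them learners for noise-free Boolean combinations, from agnostic learners for a base class. We are not aware of an earlier sharp bound for separately fitted prediction sets.

**Tools.** Our price updates are an instance of dual decomposition (Komodakis et al., 2011), run by projected gradient ascent (Zinkevich, 2003). The relaxation uses the variational formula for a tail mean (Rockafellar and Uryasev, 2000). Relaxing to marginal distributions and then rounding is standard in approximation algorithms (Kleinberg and Tardos, 2002). The coverage constraint is handled by a multiplier, as in Agarwal et al. (2018), and the multiplier is calibrated by the telescoping argument of Gibbs and Candès (2021). Our lower bounds are in the spirit of the optimization-oracle bounds of Hazan and Koren (2016), and of the use of pairwise independence by Austrin and Mossel (2009).

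**The Challenge.** A relaxation produces a distribution over classifiers and a distribution over intervals. For each outcome value it may pair them in the most favorable way, discarding the intervals that miss or are long. An actual prediction must be made before the outcome is seen. We must show that one extra unit of cost per false zero pays for all of this hindsight, even though the prediction has to be connected.

## 3 Conformal Inference with Separately Fitted Models

### 3.1 General Framework

The data consist of training observations $Z_1,\dots,Z_n$ and calibration observations $Z'_1,\dots,Z'_m$, where $m\ge4/\alpha^2$. For $\lambda>0$, the cost of reporting the interval $I$ when the outcome is $y$ is
$$c_\lambda(I,y)=\mathbb 1\{y\notin I\}+\lambda|I|.$$

**Fitting.** Give each training observation a price $s_i^1=1$. For $t=1,\dots,T$, perform three steps.

1. Call the classification routine to obtain $g_t\in\mathcal G$ approximately minimizing
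$$\frac1n\sum_{i=1}^n\{1-g(X_i)\}\big(2\cdot\mathbb 1\{Y_i\ne0\}-s_i^t\big).$$
2. Call the interval routine to obtain $I_t\in\mathcal I$ approximately minimizing
$$\frac1n\sum_{i=1}^n\min\big\{s_i^t,\ c_\lambda(I(X_i),Y_i)\big\}.$$
3. Let $s_i^{t+1}$ be the projection onto $[0,2]$ of
$$s_i^t+T^{-1/2}\Big[\mathbb 1\{c_\lambda(I_t(X_i),Y_i)>s_i^t\}-\{1-g_t(X_i)\}\Big].$$

We call the routines *$\gamma$-accurate* if each returned value is within $\gamma$ of the infimum of its objective.

Step 1 is weighted binary classification. In Step 2, the interval model may abandon an observation by paying its price. The classifier earns that price by declaring the observation zero, and pays 2 if it is wrong. The price rises when the interval model abandons an observation that the classifier has not taken.

**Rounding.** At a covariate value $x$, let $\delta_x$ be the fraction of rounds with $g_t(x)=0$. Let $\nu_x$ be the empirical distribution of $I_1(x),\dots,I_T(x)$. Define the relaxed cost
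$$
S_\lambda(x,y)=\max_{0\le s\le2}\Big[\delta_x\big(2\cdot\mathbb 1\{y\ne0\}-s\big)+\int\min\{s,c_\lambda(I,y)\}\,d\nu_x(I)\Big].\tag{1}
$$
Let $\mathcal M_x$ consist of all closed intervals whose endpoints are $0$ or endpoints of the $I_t(x)$. In particular, $\{0\}\in\mathcal M_x$. We choose a probability distribution $\sigma_x$ on $\mathcal M_x$ such that
$$
\int c_\lambda(I,y)\,d\sigma_x(I)\le S_\lambda(x,y)\qquad\text{for every }y\in[0,1].\tag{2}
$$
Both sides are constant between consecutive endpoints, so (2) is a linear feasibility problem with $O(T^2)$ variables and $O(T)$ constraints. Lemma 4.2 shows that it always has a solution. Let $R_\lambda$ be the randomized rule that draws its prediction from $\sigma_x$.

**Remark 3.1.** We count calls to the routines and make no claim about the time that one call takes. The loss in Step 2 is nonconvex, and closely related fitting problems are NP-hard even for linear intervals (Rosenfeld et al., 2018). Our results isolate the additional difficulty of combining two classes.

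### 3.2 Choice of the Multiplier

Write $\mu=1/\lambda$ for the price of a miss in units of length. Let $R(\mu)$ be the constant rule $\{0\}$ if $\mu=0$, the rule $R_{1/\mu}$ if $0<\mu\le1/\alpha$, and the constant rule $[0,1]$ if $\mu>1/\alpha$. Set
$$\alpha'=\alpha-\frac2{\sqrt m},\qquad \eta=\frac1{\alpha\sqrt m},\qquad\mu_1=0.$$
For $j=1,\dots,m$, fit $R(\mu_j)$ on the training data. Let $e_j$ be the probability, over the rounding draw, that it misses $Y_j'$ at $X_j'$. Then update
$$\mu_{j+1}=\{\mu_j+\eta(e_j-\alpha')\}_+.\tag{3}$$

For a test point, draw $j$ uniformly from $\{1,\dots,m\}$, and let $\widehat C(X_{\rm new})$ be the prediction of $R(\mu_j)$. This set is $\{0\}$ or an interval. The whole procedure makes at most $2mT$ calls.

## 4 Theoretical Guarantees

We begin with coverage, which requires nothing of the classes or the accuracy of the routines.

**Theorem 4.1.** *If the training, calibration and test observations are exchangeable, then*
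$$\mathbb P\{Y_{\rm new}\in\widehat C(X_{\rm new})\}\ge1-\alpha.$$

The length guarantee rests on the following deterministic fact.

**Lemma 4.2 (Rounding).** *For every $\lambda>0$, every $\delta_x\in[0,1]$, and every finitely supported distribution $\nu_x$ on closed subintervals of $[0,1]$, the system (2) has a solution.*

We say that the classes have *dimension at most $d$*, where $d\ge1$, if each of the following three families has VC dimension at most $d$:

- the class $\mathcal G$;
- the sets $\{(x,y):y\notin I(x)\}$, for $I\in\mathcal I$;
- the sets $\{x:|I(x)|>u\}$, for $I\in\mathcal I$ and $u\ge0$.

For linear models, $d$ is at most a constant multiple of the number of coefficients. For finite libraries of models with a free radius, it is at most logarithmic in their size, up to a constant.

**Theorem 4.3.** *Suppose that the observations are i.i.d. with $Y\in[0,1]$, the classes have dimension at most $d$, and the routines are $\gamma$-accurate. For an absolute constant $C$, put*
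$$\Delta=\frac C\alpha\Big(\gamma+\frac1{\sqrt T}+\sqrt{\frac dn}+\frac1{\sqrt m}\Big).$$
*Then*
$$
\mathbb E|\widehat C(X_{\rm new})|\le\inf_{g\in\mathcal G,\,I\in\mathcal I}\Big[\mathrm{len}(g,I)+\frac{\{2\,\mathrm{FZ}(g)+\mathrm{IM}(g,I)-\alpha\}_+}{\alpha}\Big]+\Delta .
$$
*In particular, $\mathbb E|\widehat C(X_{\rm new})|\le L_{2,1}(\alpha)+\Delta\le L_{1,1}(\alpha/2)+\Delta$.*

Neither class needs to be correctly specified, and the outcome distribution needs no density or smoothness. With exact routines, a remainder $\varepsilon$ is reached with $O\{d/(\alpha\varepsilon)^2\}$ observations and $O\{(\alpha\varepsilon)^{-4}\}$ calls. The number of calls does not depend on the classes.

The theorem also quantifies the value of a strong predictor of zeros. Take any pair with miscoverage at most $\alpha$ that predicts zero for a fraction $r$ of the population, with negative predictive value $\beta$. Our expected length exceeds its length by at most $r(1-\beta)/\alpha+\Delta$.

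We next show that the weights $(2,1)$ cannot be improved. For the second weight this is immediate. If $Y$ is uniform and independent of $X$, every valid procedure has expected length at least $1-\alpha$. For $w_1<1$, however, constant intervals give $L_{w_0,w_1}(\alpha)<1-\alpha$.

For the first weight we allow much stronger routines than those of Section 3. The covariate space is $\{1,\dots,N\}$, and $\mathcal G,\mathcal F$ are unknown classes of binary functions on it. The intervals are built from $\mathcal F$ in one of two ways:
$$
\mathcal I_{\rm rad}=\big\{[f-q,f+q]\cap[0,1]:f\in\mathcal F,\ 0\le q\le1\big\},\qquad
\mathcal I_{\rm up}=\big\{[0,f]:f\in\mathcal F\big\}.
$$
In one *call*, a procedure names one of the two classes and any total order on binary functions. It receives the first member of that class in that order. This covers exact minimization with arbitrary losses, weights, artificial labels and penalties.

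A *black-box procedure* is defined for every $N$ and accesses the classes only through calls. It may be adaptive and randomized, may use unlimited computation, and may see the test covariate before making its calls. Its sample size is fixed but arbitrary. It is *valid* if its coverage is at least $1-\alpha$ for all classes and all i.i.d. distributions.

**Theorem 4.4.** *Let $\alpha\le1/4$, $1\le w_0<2$, $w_1>0$ and $\varepsilon>0$, and let $d$ be a positive integer. Consider a valid black-box procedure making at most $B$ calls. In each case below there are a value of $N$, a distribution, and classes of at most $2^d$ functions each with the stated properties.*

*(a) If its predictions are connected, then with $\mathcal I=\mathcal I_{\rm rad}$,*
$$L_{w_0,w_1}(\alpha)=0\qquad\text{but}\qquad\mathbb E|\widehat C(X_{\rm new})|\ge2\alpha\Big(\frac2{w_0}-1\Big)-\frac{2B}{2^d}-\varepsilon .$$

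*(b) If its predictions are arbitrary measurable sets, then with $\mathcal I=\mathcal I_{\rm up}$,*
$$L_{w_0,w_1}(\alpha)\le\frac\alpha{w_0}\qquad\text{but}\qquad\mathbb E|\widehat C(X_{\rm new})|\ge1-\frac{w_0}2-\frac{2B}{2^d}-\varepsilon .$$

By part (a), with $o(2^d)$ calls a weight below 2 cannot be bought with any multiplicative loss in length, or with any increase in $w_1$. Part (b) shows how large the gap can be. At 90% coverage, the jointly optimal rule can occupy 10% of the outcome range on average, while a procedure with $o(2^d)$ calls needs about 50%. These classes have dimension $O(d)$, so the obstacle is the separation and not a shortage of data.

## 5 Comparison with Single-Pair Methods

Our procedure combines many fitted models. Call a black-box procedure *single-pair* if, before seeing the test covariate, it commits to one rule $C_{g,I}$, where $I\in\mathcal I_{\rm rad}$ and $g$ either belongs to $\mathcal G$ or is constant. The choice may be random. This includes fitting each model once and then tuning the threshold and radius. It also includes refitting the models alternately.

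**Theorem 5.1.** *Let $\alpha<1/5$ and $\varepsilon>0$, and let $d$ be a positive integer. For every valid single-pair procedure making at most $B$ calls, there are a distribution and classes of at most $2^d$ functions each such that some pair has zero miscoverage and zero length, but*
$$\mathbb E|\widehat C(X_{\rm new})|\ge\frac35(1-5\alpha)-\frac{2B}{2^d}-\varepsilon .$$

On the same instances, Theorem 4.3 gives expected length at most $\Delta$, with dimension $O(d)$. Combining the fits is therefore essential to obtaining any finite weights with polynomially many calls.

## 6 Applications to Mixtures of Models

Suppose now that each unit has a membership $J\in\{1,\dots,K\}$. A classifier $g\in\mathcal G$ takes values in $\{1,\dots,K\}$, and there is one interval model $I_k\in\mathcal I_k$ for each component. The rule reports $I_{g(x)}(x)$.

**Theorem 6.1.**

*(a) Observed membership. Suppose that the triples $(X,Y,J)$ are i.i.d., that $Y\in[0,1]$, and that $J$ is recorded in the training data. For each $k$, let $\{\mathbb 1\{g=k\}:g\in\mathcal G\}$ and $\mathcal I_k$ have dimension at most $d$. Suppose each of the $K+1$ classes has its own $\gamma$-accurate routine for the objectives in (7) below. Then a procedure making at most $(K+1)mT$ calls has connected predictions, has coverage at least $1-\alpha$, and satisfies*
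$$\mathbb E|\widehat C(X_{\rm new})|\le\mathbb E|I_{g(X)}(X)|+K\Delta$$
*for every rule with*
$$2\,\mathbb P\{g(X)\ne J\}+\mathbb P\{g(X)=J,\ Y\notin I_J(X)\}\le\alpha .$$

*(b) Latent membership. Let $\alpha<1/2$ and $\varepsilon>0$, and let $d$ be a positive integer. Take any valid black-box procedure that observes only $(X,Y)$, makes at most $B$ calls, and has connected predictions. There are a distribution, classes of at most $2^d$ functions each, and $g\in\mathcal G$, $f\in\mathcal F$ such that the two-component rule*
$$\{f(x)\}\ \text{ if }g(x)=1,\qquad\{1-f(x)\}\ \text{ otherwise}$$
*has zero miscoverage and zero length, but $\mathbb E|\widehat C(X_{\rm new})|\ge1-2\alpha-2B/2^d-\varepsilon$.*

Thus even the existence of a perfect predictor of membership is not enough when membership is unobserved. Part (a) does not imply Theorem 4.3. Applied to zero-inflated data, it charges twice for every zero outcome that is sent to the interval model, even when the interval covers it. Removing that charge is the content of Lemma 4.2.

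## 7 Discussion

For bounded nonnegative outcomes, we have identified the best worst-case guarantee, among the benchmarks $L_{w_0,w_1}$, that polynomially many separate calls can provide with connected predictions. False zeros count twice, interval misses count once, and length is preserved up to a vanishing remainder.

The procedure is randomized, and its guarantees are marginal and average over that randomization. The lower bounds use specially constructed classes, so they do not exclude better algorithms that exploit a particular model.

Several questions remain. The proof of Lemma 4.2 uses the fact that zero is an endpoint of the outcome range, so signed outcomes such as dose changes need a further argument. We have not determined the optimal weights for observed mixtures. It would also be useful to know which guarantees survive when the interval routine can minimize only convex losses.

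## Supplementary Materials

### A. Proof of Theorem 4.1

If $\mu_j>1/\alpha$, then $e_j=0$. Since $\alpha'\ge0$, the multiplier does not increase at such a step. Hence
$$0\le\mu_j\le1/\alpha+\eta\le2/\alpha\qquad\text{for all }j.$$
By (3), $\eta(e_j-\alpha')\le\mu_{j+1}-\mu_j$. Summing gives, for every dataset,
$$\frac1m\sum_{j=1}^me_j\le\alpha'+\frac{2}{\alpha\eta m}=\alpha .$$
The rule $R(\mu_j)$ depends only on the training data, on $Z'_1,\dots,Z'_{j-1}$, and on independent randomness. Exchanging $Z_j'$ with $Z_{\rm new}$ shows that it misses the test outcome with probability $\mathbb Ee_j$. Averaging over $j$ proves the claim. ∎

### B. Proof of Lemma 4.2

We omit $x$ from the notation. There are finitely many distinct constraints in (2). By the minimax theorem for finite matrix games, it suffices to prove, for every distribution $Q$ of $Y$ on $[0,1]$, that
$$V:=\min_{I\in\mathcal M}\mathbb E\,c_\lambda(I,Y)\le\mathbb E\,S_\lambda(Y).$$
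We do so by constructing a random price to substitute in (1).

Put $z=Q(\{0\})$ and $p=1-z$, and define the *excess* of an interval by
$$\operatorname{ex}(I)=Q(I)-\lambda|I|.$$
Then $1-V=\max_{I\in\mathcal M}\operatorname{ex}(I)\ge z$, so $0\le V\le p$.

Let $A=[a,b]$ maximize the excess among the members of $\mathcal M$ that do not contain zero. Set
$$\kappa=\operatorname{ex}(A)_+,\qquad u_0=Q([0,a)),\qquad H=(u_0,u_0+\kappa].$$
If there is no such member, set $\kappa=0$ and $u_0=z$. In either case, $H\subset(z,1]$ and $\kappa\le1-V$. Define $\varphi:(0,1]\to[0,1]$ by
$$
\varphi(u)=\begin{cases}
p\,\mathbb 1\{u\le\kappa\},&u\le z,\\
\max\{u_0,1-u\},&u\in H,\\
\max\{u,1-u\},&\text{otherwise}.
\end{cases}
$$
Represent $Y$ as the quantile transform of a uniform variable $U$. Our price is $s=V+\varphi(U)$, which lies in $[0,2]$.

**Step 1: $\mathbb E\varphi(U)\le p$.**

If $z\ge1/2$, then $\varphi(u)=u$ on $(z,1]\setminus H$ and $\varphi(u)=u_0$ on $H$. Therefore
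$$\mathbb E\varphi(U)\le p\kappa+\frac{1-z^2}2-\frac{\kappa^2}2\le\frac{p^2}2+\frac{1-z^2}2=p .$$

Suppose $z<1/2$. For $u\ge u_0$,
$$\max\{u,1-u\}-\max\{u_0,1-u\}=(u-u_0)-\big(\min\{u-u_0,\,1-u-u_0\}\big)_+ .$$
The last term has total integral $(1/2-u_0)_+^2\le(1/2-z)^2$. Also,
$$\int_z^1\max\{u,1-u\}\,du=\frac34-z+\frac{z^2}2.$$
Consequently,
$$\mathbb E\varphi(U)\le p\min\{\kappa,z\}-\frac{\kappa^2}2+\frac34-z+\frac{z^2}2+\Big(\frac12-z\Big)^2 .$$
The function $v\mapsto pv-v^2/2$ increases on $[0,z]$, because $z<p$. The first two terms therefore sum to at most $pz-z^2/2$. With this substitution, the right side equals $1-z=p$.

**Step 2: for every $I\in\mathcal M$,**
$$\mathbb P\{Y\notin I,\ \varphi(U)<Q(I)\}\le1-V-\operatorname{ex}(I).\tag{4}$$

Write $I=[a',b']$, $v_1=Q([0,a'))$ and $v_2=Q([0,b'])$. Then $Y\in I$ exactly when $U\in(v_1,v_2]$, up to a null event. Call $u$ *bad* if it lies outside $(v_1,v_2]$ and $\varphi(u)<Q(I)$. There are three ranges to examine.

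- **The range $z<u\le v_1$.** Here $\varphi(u)\ge1-u\ge1-v_1\ge Q(I)$, so no point is bad.
- **The range $u\le z$.** Bad points exist only if $0\notin I$. In that case $Q(I)\le p$, so they satisfy $u>\kappa$. Their measure is at most $(z-\kappa)_+\le1-V-\kappa$.
- **The range $u>v_2$.** Outside $H$ we have $\varphi(u)\ge u>Q(I)$. On $H$ we have $\varphi(u)\ge u_0$, which is at least $Q(I)$ if $v_2\le u_0$. Thus the measure $\rho$ of the bad points in this range is zero unless $u_0<v_2<u_0+\kappa$, in which case $\rho\le u_0+\kappa-v_2$.

If $\rho=0$, put $I^+=I$. If $\rho>0$, the inequalities $u_0<v_2<u_0+\kappa\le Q([0,b])$ imply $a\le b'<b$, and we put $I^+=[a',b]\in\mathcal M$. In the latter case,
$$
\begin{aligned}
\operatorname{ex}(I^+)-\operatorname{ex}(I)&=u_0+Q(A)-v_2-\lambda(b-b')\\
&\ge u_0+Q(A)-\lambda|A|-v_2\\
&=u_0+\kappa-v_2 .
\end{aligned}
$$
In both cases, then, $\rho\le\operatorname{ex}(I^+)-\operatorname{ex}(I)$.

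If $0\in I$, the bad set has measure $\rho\le1-V-\operatorname{ex}(I)$. If $0\notin I$, then $0\notin I^+$, so $\operatorname{ex}(I^+)\le\kappa$. The bad set then has measure at most
$$(1-V-\kappa)+\{\kappa-\operatorname{ex}(I)\}=1-V-\operatorname{ex}(I).$$
This proves (4).

**Step 3: $\mathbb E\min\{s,c_\lambda(I,Y)\}\ge V$ for every $I\in\mathcal M$.**

This is clear if $\lambda|I|\ge V$, because $s\ge V$. Suppose $\lambda|I|<V$. When $Y\in I$, the minimum equals $\lambda|I|$. When $Y\notin I$, the inequality $\operatorname{ex}(I)\le1-V$ gives
$$c_\lambda(I,Y)=1+\lambda|I|\ge V+Q(I).$$
The minimum is then at least $V+Q(I)\mathbb 1\{\varphi(U)\ge Q(I)\}$. By (4),
$$\mathbb P\{Y\notin I,\ \varphi(U)\ge Q(I)\}\ge1-Q(I)-\{1-V-\operatorname{ex}(I)\}=V-\lambda|I|.$$
Hence
$$\mathbb E\min\{s,c_\lambda(I,Y)\}\ge Q(I)\lambda|I|+\{1-Q(I)\}V+Q(I)(V-\lambda|I|)=V.$$

**Conclusion.** Substituting $s$ in (1) and using Steps 1 and 3,
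$$\mathbb E\,S_\lambda(Y)\ge\delta\{2p-V-\mathbb E\varphi(U)\}+V\ge\delta(p-V)+V\ge V.$$
∎

### C. Proof of Theorem 4.3

Write $P$ and $P_n$ for population and training averages. Fix a comparator $(g,I)$, and let $\beta_*=2\,\mathrm{FZ}(g)+\mathrm{IM}(g,I)$.

**Step 1: optimization.** Define
$$h(s;g,I;x,y)=\{1-g(x)\}\big(2\cdot\mathbb 1\{y\ne0\}-s\big)+\min\{s,c_\lambda(I(x),y)\}.$$
Checking the two values of $g(x)$ shows that, for every $s$,
$$h(s;g,I;x,y)\le\ell(x,y)+\lambda g(x)|I(x)|,$$
where
$$\ell(x,y)=2\{1-g(x)\}\mathbb 1\{y\ne0\}+g(x)\mathbb 1\{y\notin I(x)\},\qquad P\ell=\beta_*.$$

The function $h_{it}(s)=h(s;g_t,I_t;Z_i)$ is concave. The bracket in the price update is a supergradient of $h_{it}$ at $s_i^t$, and has absolute value at most one. Since projection does not increase distances, for every $s\in[0,2]$,
$$h_{it}(s)-h_{it}(s_i^t)\le\frac{\sqrt T}2\big\{(s_i^t-s)^2-(s_i^{t+1}-s)^2\big\}+\frac1{2\sqrt T}.$$
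Average over $t$, use $|s_i^1-s|\le1$, and maximize over $s$. This gives
$$S_\lambda(Z_i)\le\frac1T\sum_th_{it}(s_i^t)+T^{-1/2}.$$
For each $t$, the average of $h_{it}(s_i^t)$ over $i$ is the sum of the two objectives sent to the routines. It exceeds the corresponding value for $(g,I)$ by at most $2\gamma$. Hence
$$P_nS_\lambda\le P_n\ell+\lambda P_n(g|I|)+2\gamma+T^{-1/2}.\tag{5}$$

**Step 2: generalization.** We have $\min\{s,c\}=\int_0^s\mathbb 1\{c>u\}\,du$, and the integrand is nonincreasing in $u$. Therefore (1) can be written as
$$
S_\lambda(x,y)=2\delta_x\mathbb 1\{y\ne0\}+\int_0^2\Big(\frac1T\sum_t\big[\mathbb 1\{c_\lambda(I_t(x),y)>u\}-\{1-g_t(x)\}\big]\Big)_+du .
$$
For $u<1$, the event $\{c_\lambda(I_t(x),y)>u\}$ is the union of $\{y\notin I_t(x)\}$ and $\{|I_t(x)|>u/\lambda\}$. For $u\ge1$, it is
$$\{|I_t(x)|>u/\lambda\}\ \cup\ \big(\{y\notin I_t(x)\}\cap\{|I_t(x)|>(u-1)/\lambda\}\big).$$
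By Sauer's lemma, these events form a class of VC dimension $O(d)$ as $I_t$, $\lambda$ and $u$ vary.

We use four standard facts about Rademacher complexity (Ledoux and Talagrand, 1991; Wainwright, 2019).

1. The expected uniform deviation of a class is at most twice its Rademacher complexity.
2. A binary class of VC dimension $O(d)$ has complexity $O(\sqrt{d/n})$.
3. Complexity is subadditive and is unchanged by taking convex hulls.
4. Composition with $v\mapsto v_+$ increases complexity by a factor of at most two.

Apply these facts to the first term and to the integrand in the formula for $S_\lambda$. They give a nonnegative function $D_1$ of the training sample such that
$$PS_\lambda\le P_nS_\lambda+D_1\quad\text{for all }\lambda>0,\qquad\mathbb ED_1=O(\sqrt{d/n}).$$

Let $\mathrm{len}(\mu)$ and $\mathrm{miss}(\mu)$ be the population length and miscoverage of the fitted rule $R(\mu)$. Integrate (2), multiply by $\mu=1/\lambda$, and use (5). For $0<\mu\le1/\alpha$, we obtain
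$$\mathrm{len}(\mu)+\mu\,\mathrm{miss}(\mu)\le\mathrm{len}(g,I)+\mu\alpha+\frac{(\beta_*-\alpha)_+}\alpha+D,\tag{6}$$
where
$$D=\big|(P_n-P)(g|I|)\big|+\frac1\alpha\Big\{|(P_n-P)\ell|+2\gamma+T^{-1/2}+D_1\Big\}.$$
The two deviations concern fixed bounded functions, so each has expectation at most $n^{-1/2}$. Inequality (6) also holds at $\mu=0$, where its left side is zero. It holds for $\mu>1/\alpha$ too, where its left side is $1<\mu\alpha$.

**Step 3: calibration.** Squaring (3) gives
$$\mu_{j+1}^2\le\mu_j^2+2\eta\mu_j(e_j-\alpha')+\eta^2.$$
Since $\mu_1=0$, it follows that $m^{-1}\sum_j\mu_j(\alpha'-e_j)\le\eta/2$. Using $\mu_j\le2/\alpha$,
$$\frac1m\sum_j\mu_j(\alpha-e_j)\le\frac\eta2+\frac2\alpha(\alpha-\alpha')=\frac9{2\alpha\sqrt m}.$$
Given the fitted rule and the earlier observations, $e_j$ has mean $\mathrm{miss}(\mu_j)$. Apply (6) at each $\mu_j$, average, and take expectations:
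$$\mathbb E|\widehat C(X_{\rm new})|\le\mathrm{len}(g,I)+\frac{(\beta_*-\alpha)_+}\alpha+\mathbb ED+\frac9{2\alpha\sqrt m}.$$
The last two terms sum to at most $\Delta$. Taking the infimum over $(g,I)$ proves the main bound. Finally, $\mathrm{FZ}+\mathrm{IM}\le\alpha/2$ implies $2\,\mathrm{FZ}+\mathrm{IM}\le\alpha$, so $L_{2,1}(\alpha)\le L_{1,1}(\alpha/2)$. ∎

### D. A Hidden Pair

All the lower bounds use one construction. From here until Section G, $n$ denotes the total sample size of the procedure under study.

Let $(\xi,G,F)$ be a random triple, with $\xi$ taking finitely many values and $G,F\in\{0,1\}$. Draw an independent copy $(\xi(x),g_*(x),f_*(x))$ for each $x\in\{1,\dots,N\}$. The covariate $X$ is uniform, and the law of $Y$ given $X=x$ is determined by $\xi(x)$.

Let $M=2^d-1$. Conditionally on the function $\xi$, draw $g_1,\dots,g_M$ from the conditional law of $g_*$, and $f_1,\dots,f_M$ from the conditional law of $f_*$. These draws are conditionally independent of one another and of $(g_*,f_*)$.

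The *null classes* are $\mathcal G_0=\{g_1,\dots,g_M\}$ and $\mathcal F_0=\{f_1,\dots,f_M\}$. The *planted classes* are $\mathcal G_0\cup\{g_*\}$ and $\mathcal F_0\cup\{f_*\}$.

**Lemma D.1.** *Run a procedure making at most $B$ calls on the null classes and on the planted classes, with the same data, test covariate and internal randomness. The outputs differ with probability at most $2B/2^d$.*

*Proof.* If the outputs differ, there is a first call whose answers differ. Suppose it is a call to the classifier class. Then the planted answer is $g_*$, and $g_*\notin\mathcal G_0$.

Consider a third run, on the classes $\mathcal G_0\cup\{g_*\}$ and $\mathcal F_0$. It agrees with both runs before this call, and it also receives $g_*$ at this call.

Condition on $\xi$, on $\mathcal F_0$, on the observations including the test covariate, and on the internal randomness. The functions $g_1,\dots,g_M,g_*$ are then exchangeable, and the third run depends on them only through the set that they form. At most $B$ entries of this list both occur exactly once in the list and are returned by a call. The probability that $g_*$ is such an entry is therefore at most $B/(M+1)$.

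The same argument applies to $f_*$, and a union bound completes the proof. ∎

We may assume that predictions lie in $[0,1]$. A lower bound on expected length in the null run then transfers to the planted run with a loss of at most $2B/2^d$.

We also need to pass from the random construction to one instance. Suppose a property of the construction has probability $1-o(1)$ as $N\to\infty$. Since lengths are at most one, some realization with that property attains the averaged lower bound up to $o(1)$. We use these two observations in each proof below.

### E. Proof of Theorem 4.4

**Part (a).** Choose a positive $\theta<4\alpha/w_0$; note that $4\alpha/w_0\le1$. Let $\xi$ take the values $\star,0,1$ with probabilities $1-\theta,\ \theta/2,\ \theta/2$. Set $Y=\mathbb 1\{\xi(X)=1\}$. Let $F$ be a fair bit independent of $\xi$, and let $G=\mathbb 1\{F=\xi\}$.

The planted pair with radius zero has length zero and no interval misses. Its false zeros are the points with $\xi(x)=1$ and $f_*(x)=0$. Their proportion converges in probability to $\theta/4<\alpha/w_0$. Hence $L_{w_0,w_1}(\alpha)=0$ with probability $1-o(1)$.

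Given $\xi=0$, and also given $\xi=1$, each of $G$ and $F$ is separately a fair bit. The law of the null classes therefore depends on $\xi$ only through the set $\{x:\xi(x)\ne\star\}$.

With probability at least $\theta-n/N$, the test covariate lies in this set and does not occur in the sample. On that event, $Y_{\rm new}$ is a fair bit independent of the null prediction. A connected prediction other than $[0,1]$ misses it with probability at least $1/2$. Validity in the null run gives
$$\alpha\ge\tfrac12\big[\theta-n/N-\mathbb P\{\widehat C(X_{\rm new})=[0,1]\}\big].$$
The null expected length is thus at least $\theta-2\alpha-n/N$. Apply Section D, with $\theta$ close to $4\alpha/w_0$ and $N$ large.

**Part (b).** Choose a positive $\theta<2\alpha/w_0$, and let $\xi$ be Bernoulli with mean $\theta$. Let $Y=0$ when $\xi(X)=0$, and let $Y$ be uniform on $(0,1]$ otherwise. Again take an independent fair bit $F$, and $G=\mathbb 1\{F=\xi\}$.

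The planted rule with intervals $[0,f_*]$ has no interval misses. Its length and its false-zero probability both converge in probability to $\theta/2<\alpha/w_0$. Hence $L_{w_0,w_1}(\alpha)\le\alpha/w_0$ with probability $1-o(1)$.

The null classes are independent of $\xi$. At an unobserved covariate, the null prediction misses with conditional probability at least $\theta\{1-|\widehat C(X_{\rm new})|\}$. Validity gives
$$\mathbb E|\widehat C(X_{\rm new})|\ge1-\alpha/\theta-n/N$$
in the null run. Apply Section D, with $\theta$ close to $2\alpha/w_0$ and $N$ large. ∎

### F. Proof of Theorem 5.1

Let $\xi$ be Bernoulli with mean $1/5$, and let $Y=\xi(X)$. If $\xi=1$, set $G=F=1$. If $\xi=0$, let $F$ be a fair bit and set $G=1-F$. The planted pair with radius zero predicts $Y$ exactly.

The number of null pairs does not grow with $N$. By the law of large numbers, the following proportions converge in probability, simultaneously for all $g\in\mathcal G_0$ and $f\in\mathcal F_0$:
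$$
P_X(\xi=1)\to\tfrac15,\qquad P_X(g=1)\to\tfrac35,\qquad P_X(\xi=0,\ g=f=1)\to\tfrac15 .
$$
The rule with $g\equiv0$ therefore has miscoverage $1/5+o(1)$. Every other permitted null rule with radius $q<1$ has miscoverage at least $1/5-o(1)$, because it misses wherever $\xi=0$ and $g=f=1$. The remaining rules have $q=1$ and length at least $3/5-o(1)$.

The rule is chosen before the test covariate is drawn. Validity forces a rule of the last kind to be chosen with probability at least $1-5\alpha-o(1)$. The null expected length is at least $\frac35(1-5\alpha)-o(1)$, and Section D completes the proof. ∎

### G. Proof of Theorem 6.1

**Part (a).** Give each training observation $K$ prices in $[0,2]$. For an observation $(x,y,j)$, put
$$c_k(I)=\lambda|I|+\mathbb 1\{j=k,\ y\notin I\},$$
and replace $h$ by
$$
2\cdot\mathbb 1\{g(x)\ne j\}-\sum_ks_k\mathbb 1\{g(x)\ne k\}+\sum_k\min\{s_k,c_k(I_k(x))\}.\tag{7}
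$$
The training average of the first two terms is sent to the classifier. The average of the $k$th minimum is sent to the routine for $\mathcal I_k$. Each price is updated as in Section 3.1, with supergradient $\mathbb 1\{c_k>s_k\}-\mathbb 1\{g\ne k\}$.

For every choice of prices, (7) is at most
$$2\cdot\mathbb 1\{g(x)\ne j\}+\mathbb 1\{g(x)=j,\ y\notin I_j(x)\}+\lambda|I_{g(x)}(x)|.$$

At $x$, let $p_k$ be the fraction of fitted classifiers that choose $k$. Let $\nu_k$ be the empirical distribution of the fitted intervals for component $k$. Averaging (7) over rounds and maximizing over prices gives
$$
S=2(1-p_j)+\sum_k\tau_k,\qquad\tau_k=\int_0^2\{\nu_k(c_k>u)-(1-p_k)\}_+\,du .
$$
Equivalently, $\tau_k$ is the minimum of $\int\min\{2,c_k\}\,d\nu'$ over measures $0\le\nu'\le\nu_k$ of mass $p_k$.

To round, let $\nu_k^0$ be the part of $\nu_k$ of mass $p_k$ that consists of its shortest intervals. Draw an interval $I$ from $\sum_k\nu_k^0$, and replace it by $\{0\}$ if $\lambda|I|>1$. This does not use $j$. The cost $c_\lambda$ of the output is at most
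$$\min\{1,\lambda|I|\}+\mathbb 1\{y\notin I\}.$$

A component $k\ne j$ contributes at most $\tau_k+p_k$ to the expected cost. For $k=j$, let $\nu'$ attain $\tau_j$. Then
$$\int\min\{1,\lambda|I|\}\,d\nu_j^0\le\int\min\{1,\lambda|I|\}\,d\nu',\qquad\nu_j^0(y\notin I)\le\nu'(y\notin I)+1-p_j .$$
Since $\min\{1,\lambda|I|\}+\mathbb 1\{y\notin I\}\le\min\{2,c_j(I)\}$, this component contributes at most $\tau_j+1-p_j$. The total is at most $S$, which is the analogue of (2).

The calibration step and Section A are unchanged. In Step 1 of Section C, the optimization error becomes $(K+1)\gamma+KT^{-1/2}$. Step 2 applies to each $\tau_k$ and to each term of $1-p_j=\sum_k\mathbb 1\{j=k\}(1-p_k)$, and gives $\mathbb ED_1=O(K\sqrt{d/n})$. Step 3 is unchanged. The remainder is therefore at most $K\Delta$, for a sufficiently large absolute constant $C$.

**Part (b).** Use the construction in the proof of Theorem 4.4(a) with $\theta=1$. Then $Y=f_*(X)$ when $g_*(X)=1$, and $Y=1-f_*(X)$ otherwise, so the planted two-component rule is exact. The null calculation in that proof gives expected length at least $1-2\alpha-n/N$. Apply Section D. ∎
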